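# The limits of validation in determining the structural dimension in dimension reduction models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The validated information criterion judges a candidate subspace by evaluating an estimating function on larger subspaces. We describe the possible population values of this evaluation when the candidate is a nonzero proper subspace of the central space. Fix any smooth estimating function, and a compact set of insufficient enlargements on which its pointwise linear constraints have locally constant rank. We construct one nearly normal covariate density under which every smooth function obeying these constraints is realized on that set, up to scale, by some regression. Thus no fixed smooth estimating function makes random validation reliable for all models. For mean regression with polynomial estimating functions, we describe the attainable functions on all enlargements, up to a finite loss of derivatives. In particular, the roots of the semiparametric principal Hessian equation can form any closed set of enlargements that contains the sufficient ones. For that equation, with $p$ covariates, working dimension $k\le p-2$ and smoothness $s$, matching the best validation direction at resolution $n^{-1/2}$ takes $n^{(p-k-1)/(4s)}$ fixed directions, up to a logarithmic factor.

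*Some key words*: Dimension reduction; Estimating equation; Information criterion; Lower bound; Spurious root; Structural dimension.

## 1. INTRODUCTION

Let $Y$ be a scalar response and $X$ a vector of $p$ covariates. A subspace with basis $\beta$ is sufficient if $Y$ and $X$ are independent given $\beta^{\rm T}X$. The smallest such subspace is the central space, and its dimension $d$ is the structural dimension (Cook, 1998). Ma & Zhu (2012) estimate this space without the linearity condition, using estimating functions
$$
{\rm vec}\big([a(X)-E\{a(X)\mid\beta^{\rm T}X\}][g(Y,\beta^{\rm T}X)-E\{g(Y,\beta^{\rm T}X)\mid\beta^{\rm T}X\}]\big) \tag{1}
$$
and their linear combinations.

One can choose $d$ by comparing prediction errors (Xia et al., 2002; Yu et al., 2026). The validated information criterion of Ma & Zhang (2015) uses only (1). It fits a subspace of working dimension $k$, adds a prescribed direction, and checks whether the average of (1) is still small. Huling & Yu (2022) adapt it to stratified populations.

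Ma & Zhang (2015) prove consistency with two added directions when the population equation has at most one root in each dimension up to $d$. When there are $r$ roots they use $r+1$ directions. They also remark that, apart from an event of probability zero, one direction should suffice with no assumption on the roots. Such an extension would be valuable, because the number of roots is unknown in practice.

There is a precedent for it. Finitely many moments can miss the failure of a conditional restriction (Newey, 1985; Domínguez & Lobato, 2004). However, almost every member of a suitable analytic family of moments detects it (Bierens, 1990; Stinchcombe & White, 1998). Validation also provides a continuum of moments, indexed by the added direction. Polynomial $a$ and $g$ are easily defeated by a signal orthogonal to all polynomials of low degree. This leaves open whether better choices always work, and whether validation works whenever estimation at the true dimension does.

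We show that both answers are negative, for smooth estimating functions fixed in advance. We do so by determining which functions of the enlargement can be the expectation of (1). Apart from elementary constraints, the expectation is arbitrary, even for nearly normal covariates. The conclusion resembles those of Debreu (1974) for excess demand and of Cover & Van Campenhout (1977) for the Bayes errors of subsets of variables. We know of no earlier result of this kind for (1). We also show that the count $r+1$ cannot be reduced, and we find how many directions are needed when only smoothness is assumed.

## 2. VALIDATION FUNCTIONS

Fix $1\le k<p$, put $q=p-k$, and split $X$ into $Z\in\mathbb R^k$ and $W\in\mathbb R^q$. The candidate is $S_0=\mathbb R^k\times\{0\}$. The central space will be $S_*=\mathbb R^k\times T$, where $T\ne\{0\}$ is a given subspace of $\mathbb R^q$, so $d=k+\dim T$.

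The enlargements of $S_0$ are the spaces $\mathbb R^k\times V$. Here $V$ ranges over the set $\mathcal G$ of all subspaces of $\mathbb R^q$, which is a finite union of Grassmann manifolds. Ma & Zhang (2015) use lines $V$, and $V=\{0\}$ gives the candidate itself. Write $P=P_V$ for the orthogonal projection onto $V$, and $Q=Q_V=I-P$.

Let $A(V,x,y)={\rm vec}\{a(x)g(y,\beta^{\rm T}x)\}$, where $\beta$ is the chosen basis of $\mathbb R^k\times V$, or let $A$ be a linear combination of such terms. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $(Z,PW)$. The expectation of (1) is
$$
\Psi(V)=\tfrac12E\{A(V,X,Y)-A(V,X,Y')-A(V,X',Y)+A(V,X',Y')\},
$$
which we call the validation function. It vanishes if $V\supset T$, and it always lies in
$$
E_V={\rm span}\{A(V,x,y)-A(V,x,y')-A(V,x',y)+A(V,x',y'):\ x-x'\perp\mathbb R^k\times V,\ \ y,y'\in\mathbb R\}.
$$

We call a function smooth if it is infinitely differentiable and its derivatives of every order, including zero, are polynomially bounded in the Euclidean arguments. Let $\|\cdot\|_s$ be the supremum norm of the derivatives up to order $s$, and $\|\cdot\|$ the Euclidean or Frobenius norm. Throughout, $s\ge1$ is an integer and $0<\delta\le1/2$. With $\phi$ the standard normal density, let $\mathcal F(s,\delta)$ be the set of $C^s$ densities $f$ such that $\|f/\phi-1\|_s\le\delta$.

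*Condition* 1. For each $y$, the function $A(V,x,y)$ is smooth in $(V,x)$. It does not depend on the distribution of the data.

*Condition* 2. The set $\mathcal K\subset\mathcal G$ is compact, and none of its members contains $T$.

*Condition* 3. The restriction of $V\mapsto\dim E_V$ to $\mathcal K$ is locally constant.

Condition 1 is needed only near $\mathcal K$, since $A$ can be multiplied by a cutoff function of $V$. It therefore allows the parameterization in which the upper block of $\beta$ is the identity. Condition 2 removes the enlargements at which $\Psi$ must vanish. By Lusin's theorem, Condition 3 can be met by discarding a set of arbitrarily small probability under any given law on $\mathcal G$.

**THEOREM 1.** *Under Conditions 1–3, for every $s$ and $\delta$ there is a covariate density $f\in\mathcal F(s,\delta)$ with the following property. Let $\psi$ be any smooth function on $\mathcal G$ with $\psi(V)\in E_V$ for $V\in\mathcal K$. Then there are a constant $c>0$ and a response $Y$ with central space $S_*$ such that*
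$$
\Psi(V)=c\,\psi(V)\qquad(V\in\mathcal K).
$$
*The response takes finitely many values. Its conditional probabilities are of class $C^s$, have bounded derivatives and are bounded away from zero.*

All proofs are in the Appendix. The construction exploits the feature that defines validation: every enlargement retains $Z$. Different ranges of $Z$ therefore contribute additively to $\Psi$. We place small oscillations in the density of $W$ on many short ranges of $Z$, and combine their contributions into narrow bumps on $\mathcal G$. An iteration then makes the approximation by bumps exact.

For polynomial estimating functions we can dispense with $\mathcal K$ and $c$. Let $a$ be a vector of polynomials and $g(y,\beta^{\rm T}x)=y$, and consider
$$
Y=m(X)+\epsilon, \tag{2}
$$
where $\epsilon$ is standard normal and independent of $X$. Let $\mathcal M(s,T)$ consist of the $C^s$ functions of $(z,P_Tw)$ whose derivatives up to order $s$ are polynomially bounded. Call $\psi$ admissible of order $j$ if it is a finite sum
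$$
\psi(V)=\sum_l c_l(V)\{a(z_l,w_l+Qw_l')-a(z_l,w_l)\}\,t_l^{\rm T}Qw_l', \tag{3}
$$
with $z_l\in\mathbb R^k$, $w_l,w_l'\in\mathbb R^q$, $t_l\in T$ and arbitrary scalar functions $c_l\in C^j(\mathcal G)$.

**THEOREM 2.** *Let $a$ be polynomial and $g=y$, and assume model (2).*

(i) *If $f\in\mathcal F(s,\delta)$ and $m\in\mathcal M(s,T)$, then $\Psi$ is admissible of order $s-1$.*

(ii) *For every $s$ and $\delta$ there are $f\in\mathcal F(s,\delta)$ and an integer $N$ with the following property. Every admissible $\psi$ of order $N$ equals $\Psi$ on all of $\mathcal G$, for some $m\in\mathcal M(s,T)$ with central space $S_*$.*

Thus a sufficiently smooth validation function can be multiplied by any smooth scalar function of the enlargement, and the product is again a validation function. In particular, its values in one dimension place no restriction on its values in another. We have not tried to minimize $N$.

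## 3. SELECTION INCONSISTENCY

We first consider random validation, allowing any number of added dimensions.

**COROLLARY 1.** *Assume Condition 1. Let $V_1,\ldots,V_J$ be random elements of $\mathcal G$ with any prescribed joint law, such that almost surely none contains $T$. For every $\varepsilon>0$ there is a model as in Theorem 1, with structural dimension $d>k$, for which $\Psi(\{0\})=0$ and*
$$
{\rm pr}\{\Psi(V_1)=\cdots=\Psi(V_J)=0\}>1-\varepsilon .
$$

The exceptional directions can therefore have probability close to one, even when $a$ and $g$ are analytic.

More can be said for semiparametric principal Hessian directions, one of the four estimators used by Ma & Zhang (2015). Here $a(x)=xx^{\rm T}$ and $g=y$. For any subspace $S\subset\mathbb R^p$, put
$$
\Psi_H(S)=E\{{\rm cov}(XX^{\rm T},Y\mid P_SX)\}.
$$
Given an estimator $\hat\Psi_H$ from $n$ independent observations, let $\hat S_j$ minimize $\|\hat\Psi_H\|$ in dimension $j$. Let $\hat S_{j,i}$ be the span of $\hat S_j$ and a fixed vector $(0_j^{\rm T},1,v_{j,i}^{\rm T})^{\rm T}$. The selected dimension $\hat d$ minimizes
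$$
{\rm VIC}(j)=\frac nJ\sum_{i=1}^J\|\hat\Psi_H(\hat S_{j,i})\|^2+j\pi_n\qquad(1\le j<p), \tag{4}
$$
where $\pi_n=p\log n$ unless stated otherwise. To separate validation from smoothing, we grant the estimator the accuracy
$$
\sup_S\|\hat\Psi_H(S)-\Psi_H(S)\|=O_p(n^{-1/2}). \tag{5}
$$
In our models, (5) holds for the oracle estimator, which averages (1) using the true conditional expectations. Indeed, (1) is then Lipschitz in $S$ with a square-integrable constant, so it forms a Donsker class (van der Vaart, 1998, Example 19.7).

**COROLLARY 2.** *Let $\mathcal Z\subset\mathcal G$ be any closed set. There is a model as in Theorem 2(ii) with the following properties.*

(i) *The roots of $\Psi_H$, among all subspaces of $\mathbb R^p$, are exactly the spaces $\mathbb R^k\times V$ with $V\in\mathcal Z$ or $V\supset T$.*

(ii) *If $T\notin\mathcal Z$, the derivative of $\Psi_H$ at $S_*$ is injective.*

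(iii) *If $\mathcal Z$ contains $\{0\}$ and the $J$ lines used for validation in dimension $k$, and (5) holds, then ${\rm pr}(\hat d\le k)\to1$.*

Take $d=k+2$, and let $\mathcal Z$ consist of $\{0\}$ and any $r$ prescribed validation lines. There are then at most $r$ roots in each dimension up to $d$, and the criterion is inconsistent. Hence $r+1$ directions cannot be reduced to $r$.

Next take $d\ge k+2$ and $\mathcal Z=\{V:\dim V<\dim T\}$. The root in dimension $d$ is unique and nondegenerate, so under (5) the central space is estimated at the root-$n$ rate when $d$ is known. Nevertheless, every choice of validation directions leads to underselection.

Even uniqueness of the root needs a supplement. The proof of Ma & Zhang (2015) also uses a Jacobian of full rank, and a heavier penalty cannot replace this requirement.

**COROLLARY 3.** *Let $p=4$. In (4), use the oracle estimator, two distinct directions in dimension 2, and any sequence $0\le\pi_n=o(n)$. There is a model as in Theorem 2(ii), with $d=2$, in which $S_*$ is the only root of dimension at most 2 and yet ${\rm pr}(\hat d=2)\to0$.*

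Our covariates have unbounded support, like those in the simulations of Ma & Zhang (2015), so they do not satisfy the boundedness requirements in that paper's Condition 3. We make no claim about its kernel estimators beyond what follows from (5).

## 4. NUMBER OF VALIDATION DIRECTIONS

Fixed directions avoid a search in the enlarged model. To measure the cost of this saving, we compare them with the best direction. Continue with principal Hessian directions, and let $\Psi^*=\max_{\dim V=1}\|\Psi(V)\|$.

**THEOREM 3.** *Let $q\ge2$, and consider all models (2) with $f\in\mathcal F(s,\delta)$, $m\in C^s$ and $\|m\|_s\le1$. There are constants $c,C>0$, depending only on $(p,s,\delta)$, such that the following statements hold for every $J\ge1$.*

(i) *There are lines $V_1,\ldots,V_J$ such that every model satisfies*
$$
\Psi^*\le C\big\{\max_i\|\Psi(V_i)\|+J^{-2s/(q-1)}\big\}.
$$

(ii) *For any lines $V_1,\ldots,V_J$ and any $0<\tau<1/2$, some model satisfies $\|\Psi(\{0\})\|\le\tau$, $\max_i\|\Psi(V_i)\|\le\tau$ and*
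$$
\Psi^*\ge cJ^{-2s/(q-1)}\{\log(1/\tau)\}^{-s}.
$$

Suppose that one of the fixed directions must show a signal above $n^{-1/2}$ whenever the best direction shows a large multiple of $n^{-1/2}$. Then $J$ of order $n^{(q-1)/(4s)}$ is sufficient, and order $n^{(q-1)/(4s)}(\log n)^{-(q-1)/2}$ is necessary. The exponent arises because, on lines, $\Psi$ is twice as smooth as the model.

## APPENDIX

### *Preliminary lemmas*

Let $G,G_0,G_1,G_2$ be independent standard normal vectors in $\mathbb R^q$. Constants $C$ do not depend on the frequency $\lambda\ge1$ or on the function $u$ being approximated. Put $D=q^2$ and
$$
B_{\lambda,U}(V)=1(\dim V=\dim U)\exp\{-\lambda^2{\rm tr}(Q_VP_U)\}.
$$
For equal dimensions, ${\rm tr}(Q_VP_U)=\|P_U-P_V\|^2/2$. Hence derivatives of order $j$ in either subspace are $O(\lambda^j)$.

**LEMMA A1.** *Let $N>D$. For each $\lambda$ there are at most $C\lambda^{2D}$ subspaces $U_i$ and linear functionals $c_i$ such that, for all $u\in C^N(\mathcal G)$,*
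$$
|c_i(u)|\le C\|u\|_0,\qquad\Big\|u-\sum_ic_i(u)B_{\lambda,U_i}\Big\|_0\le C\lambda^{D-N}\|u\|_N .
$$

*Proof.* It suffices to treat one Grassmann manifold, of dimension $D'\le D$. The case $D'=0$ is trivial. With ${\rm d}U$ the invariant measure, let
$$
\mathcal Hu(V)=n_\lambda^{-1}\int B_{\lambda,U}(V)u(U)\,{\rm d}U,\qquad n_\lambda=\int B_{\lambda,U}(V)\,{\rm d}U\asymp\lambda^{-D'}.
$$
This operator averages over a mean distance $O(\lambda^{-1})$ and commutes with rotations. Differentiating along rotations therefore gives $\|(I-\mathcal H)u\|_j\le C\lambda^{-1}\|u\|_{j+1}$ and $\|\mathcal Hu\|_j\le C\|u\|_j$. Put $\tilde u=\sum_{j<N}(I-\mathcal H)^ju$. Then
$$
\|u-\mathcal H\tilde u\|_0=\|(I-\mathcal H)^Nu\|_0\le C\lambda^{-N}\|u\|_N .
$$

Evaluate $\mathcal H\tilde u$ using a fixed partition of unity and, in each chart, a lattice sum of mesh $\lambda^{-2}$. By Poisson summation, the error is at most $C\lambda^{-2N}$ times the $C^N$ norm of the integrand. That norm is at most $C\lambda^{D'+N}\|u\|_N$. There are $O(\lambda^{2D'})$ nodes, and each has a coefficient of size $O(\lambda^{-D'}\|u\|_0)$. $\square$

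Fix $V$, a smooth vector function $\alpha$ and a smooth scalar function $b$ on $\mathbb R^q$. Let $\mu$ be the conditional law of $G$ given $PG$, and write $\mu(e)=\int e\,{\rm d}\mu$. Put $\bar\alpha=\alpha-\mu(\alpha)$ and $\bar b=b-\mu(b)$. For $|h|\le1/2$, define
$$
F(h)=E\Big[\mu\{\bar\alpha\bar b(1+h)\}-\frac{\mu(\bar\alpha h)\mu(\bar bh)}{1+\mu(h)}\Big]=\tfrac12E(\Theta R_h), \tag{A1}
$$
where, with $W_i=PG_0+QG_i$,
$$
\Theta=\{\alpha(W_1)-\alpha(W_2)\}\{b(W_1)-b(W_2)\},\qquad R_h=\frac{\{1+h(W_1)\}\{1+h(W_2)\}}{1+E\{h(W_1)\mid G_0\}} .
$$
The bracket in (A1) is $1+\mu(h)$ times the covariance of $\alpha$ and $b$ under the law proportional to $(1+h)\mu$.

When $\alpha$ also depends on $(V,z)$, write $F(V,z,h)$. If $X$ has density $c_h\phi(z)\phi(w)\{1+h(z,w)\}$, conditioning on $Z$ gives
$$
E\,{\rm cov}\{\alpha(V,X),\,m(Z)b(W)/\phi(Z)\mid Z,PW\}=c_h\int m(z)F\{V,z,h(z,\cdot)\}\,{\rm d}z. \tag{A2}
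$$
For polynomials $\pi$ and $e$, we call
$$
\sigma(V)=E\{\pi(PG)\,\mu(\bar\alpha e)\,\mu(\bar be)\}
$$
an elementary function of $(\alpha,b)$. The next lemma produces a bump times an elementary function exactly.

**LEMMA A2.** *Fix $\pi$, $e$ and $j$, and let $U$ have orthonormal basis $u_1,\ldots,u_j$. There are a finite sum*
$$
h_\theta(w)=\sum_i[t_i\cos\{(\xi_i+\eta_i)^{\rm T}w\}+t_i'\sin\{(\xi_i+\eta_i)^{\rm T}w\}],\qquad\theta=(t_i,t_i',\eta_i)_i,
$$
*and a differential operator $\mathcal L$ in $\theta$ with constant coefficients, such that*
$$
\mathcal LF(h_\theta)|_{\theta=0}=B_{\lambda,U}(V)\sigma(V).
$$
*Each $\xi_i$ is a specified entry of the list $0,\pm\lambda u_1,\ldots,\pm\lambda u_j$. This specification and $\mathcal L$ depend only on $(\pi,e,j,q)$.*

*Proof.* For bounded $e_1,\ldots,e_r$ with $r\ge2$, expand the denominator in (A1). The derivative $\partial_{t_1}\cdots\partial_{t_r}F(\sum t_ie_i)$ at zero is $(-1)^{r-1}(r-2)!$ times
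$$
\sum_{i\ne i'}E\Big\{\mu(\bar\alpha e_i)\mu(\bar be_{i'})\prod_{l\ne i,i'}\mu(e_l)\Big\}=E\Big\{\partial_x\partial_y\prod_l\mu_{xy}(e_l)\Big\}\Big|_{x=y=0}. \tag{A3}
$$
Here $\mu_{xy}=(1+x\bar\alpha+y\bar b)\mu$ is a signed measure of mass one, and we treat one component of $\alpha$ at a time.

Expression (A3) is multilinear in the $e_l$. Complex exponentials are combinations of sines and cosines, and monomials are multiples of derivatives of $\exp({\rm i}\eta^{\rm T}w)$ at $\eta=0$. Now let $\Phi(\nu)$ be any polynomial in finitely many moments of a measure $\nu$ and in the quantities $\nu\{\exp(\pm{\rm i}\lambda u_l^{\rm T}w)\}$. It follows that $E\{\partial_x\partial_y\Phi(\mu_{xy})\}|_{x=y=0}$ has the form $\mathcal LF(h_\theta)|_{\theta=0}$. Terms of $\Phi$ of degree at most one contribute zero.

It remains to choose $\Phi$. Define the polynomial functionals
$$
\Sigma=\nu(ww^{\rm T})-\nu(w)\nu(w)^{\rm T},\qquad Q^\circ=3\Sigma^2-2\Sigma^3,\qquad w^\circ=(I-Q^\circ)\nu(w).
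$$
The cubic is the purification polynomial of McWeeny (1960). At $\nu=\mu$ we have $\Sigma=Q^\circ=Q$ and $w^\circ=PG$.

Every $\mu_{xy}$ is carried by $PG+V^\perp$. Hence first derivatives in $x$ or $y$ at zero satisfy $\dot\Sigma=Q\dot\Sigma Q$ and $P\dot\nu(w)=0$. It follows that $\dot Q^\circ=6\dot\Sigma-6\dot\Sigma=0$ and $\dot w^\circ=0$. The polynomial functional
$$
\Upsilon(\nu)=\nu(e)-\int e(w^\circ+Q^\circ w)\phi(w)\,{\rm d}w
$$
therefore vanishes at $\mu$, with first derivatives $\mu(\bar\alpha e)$ and $\mu(\bar be)$.

Let $\chi_j$ be a polynomial equal to one at $j$ and to zero at the other integers in $[0,q]$. Take
$$
\Phi(\nu)=\tfrac12\Upsilon(\nu)^2\,\pi(w^\circ)\,\chi_j(q-{\rm tr}\,Q^\circ)\prod_{l=1}^j\nu\{\exp({\rm i}\lambda u_l^{\rm T}w)\}\,\nu\{\exp(-{\rm i}\lambda u_l^{\rm T}w)\}.
$$
Because $\Upsilon(\mu)=0$, one derivative must fall on each factor $\Upsilon$. At $\mu$ the last product equals $\exp\{-\lambda^2{\rm tr}(QP_U)\}$. Thus
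$$
\partial_x\partial_y\Phi(\mu_{xy})|_{x=y=0}=\mu(\bar\alpha e)\mu(\bar be)\pi(PG)B_{\lambda,U}(V).
$$
Take expectations, and replace $\mathcal L$ by its real part. $\square$

**LEMMA A3.** *For $l=1,\ldots,L$, let $\alpha_l(V,z,w)$ and $b_l(w)$ be smooth, let $z_l\in\mathbb R^k$, and let $\sigma_l$ be an elementary function of $\{\alpha_l(V,z_l,\cdot),b_l\}$. Repetitions are allowed. Write $u\cdot\sigma=\sum_lu_l\sigma_l$. Suppose that, on a set $\mathcal K\subset\mathcal G$, the corresponding kernels in (A1) satisfy*
$$
\Theta_l=\vartheta_l(V,z,G_0,G_1,G_2)\cdot\sigma(V)\qquad(V\in\mathcal K,\ z\in\mathbb R^k), \tag{A4}
$$
*where the $\vartheta_l$ are smooth and $\mathbb R^L$-valued.*

*Then there are $N$ and $h\in C^s(\mathbb R^p)$, with $\|h\|_s\le\delta/4$, such that for every $u\in C^N(\mathcal G,\mathbb R^L)$ there are $m_l\in C^s(\mathbb R^k)$ satisfying*
$$
\sum_l\int m_l(z)F_l\{V,z,h(z,\cdot)\}\,{\rm d}z=u(V)\cdot\sigma(V)\qquad(V\in\mathcal K). \tag{A5}
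$$
*The functions $h$ and $m_l$ vanish when $z$ is at distance more than one from $\{z_1,\ldots,z_L\}$.*

*Proof.* By (A1) and (A4), $F_l=\Gamma_l\cdot\sigma$ on $\mathcal K$, where $\Gamma_l(V,z,h)=E(\vartheta_lR_h)/2$ is defined on all of $\mathcal G$. Take $h_\theta$ from Lemma A2, with $\theta$ in a small fixed ball. Differentiation under the expectation gives
$$
\|\partial_V^j\partial_z^{j'}\partial_\theta^{j''}\Gamma_l(V,z,h_\theta)\|\le C_{j,j',j''}\lambda^j \tag{A6}
$$
for bounded $z$, since only derivatives in $V$ produce factors $\lambda$.

Let $R$ bound the orders of the finitely many operators $\mathcal L$ associated with the $\sigma_l$. Put $K=2D+1$ and $\gamma=4Ks+1$. Choose an integer $M$ with
$$
KM\ge2R\gamma+4K(k+s)+K+2,
$$
and set
$$
\zeta=R\gamma+KM+4K(k+s)+1,\qquad M'=R+\zeta+K+1,\qquad N=2D+4\zeta+2 .
$$
We first describe one stage of the construction, for a large integer $\lambda$. Put $\varepsilon=\lambda^{-\gamma}$.

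*Step* 1: *replacing derivatives by differences.* For each $\mathcal L$, fix nodes $\theta_\nu$ that are unisolvent for polynomials of degree less than $M'$. Applying $\mathcal L$ to the interpolant at the points $\varepsilon\theta_\nu$ gives weights $|\tau_\nu|\le C\varepsilon^{-R}$. By Taylor's theorem,
$$
\Big|\sum_\nu\tau_\nu H(\varepsilon\theta_\nu)-\mathcal LH(0)\Big|\le C\varepsilon^{M'-R}\|H\|_{M'} \tag{A7}
$$
for functions $H$ on the ball.

*Step* 2: *assigning ranges of $z$.* Take the $U_i$ of Lemma A1. For $\iota=(l,i,\nu)$, let $h_\iota=h_{\varepsilon\theta_\nu}$, using the family and nodes that belong to $(\sigma_l,U_i)$. There are at most $\lambda^K$ indices $\iota$. Give each its own cube of side $\ell=\lambda^{-4K}$ inside $z_l+[\lambda^{-3K},2\lambda^{-3K}]^k$, with disjoint interiors. Let $z_\iota$ be the lowest corner of this cube.

Fix smooth functions $\chi_\kappa$, supported in $(1/4,3/4)^k$ and dual to the monomials $z^\kappa$ with $|\kappa|<M$. Define
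$$
\omega_\iota(z)=\ell^{-k}\sum_{|\kappa|<M}\{(z_l-z_\iota)/\ell\}^\kappa\chi_\kappa\{(z-z_\iota)/\ell\}.
$$
Integration against $\omega_\iota$ evaluates every polynomial of degree less than $M$ at $z_l$. Also $\int|\omega_\iota|\le C\lambda^{KM}$ and $\|\omega_\iota\|_s\le C\lambda^{KM+4K(k+s)}$. Taylor expansion at $z_l$ gives
$$
\Big|\int\omega_\iota H-H(z_l)\Big|\le C\lambda^{KM}\lambda^{-3KM}\|H\|_M=C\lambda^{-2KM}\|H\|_M, \tag{A8}
$$
with the norm taken near $z_l$. Let $\chi_\iota$ be a rescaled fixed cutoff, supported inside the cube and equal to one on the support of $\omega_\iota$.

*Step* 3: *one correction.* Define
$$
h^{(\lambda)}(z,w)=\sum_\iota\chi_\iota(z)h_\iota(w),\qquad m_l^{(\lambda)}(z)=\sum_{i,\nu}c_i(u_l)\tau_\nu\omega_\iota(z).
$$
The function $h^{(\lambda)}$ does not depend on $u$. Since the supports are disjoint,
$$
\|h^{(\lambda)}\|_s\le C\varepsilon\ell^{-s}=C\lambda^{-1},\qquad\|m_l^{(\lambda)}\|_s\le C\lambda^{\zeta-1}\|u\|_0 . \tag{A9}
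$$
By Lemma A2, this stage contributes $(u-u')\cdot\sigma$ to the left side of (A5), where
$$
u'=u-\sum_ic_i(u)B_{\lambda,U_i}-\mathcal R,
$$
$$
\mathcal R=\sum_{l,i}c_i(u_l)\Big\{\sum_\nu\tau_\nu\int\omega_\iota(z)\Gamma_l(V,z,h_\iota)\,{\rm d}z-\mathcal L\Gamma_l(V,z_l,h_\theta)|_{\theta=0}\Big\}.
$$
By (A6)–(A8) and the choice of $M$ and $M'$, for $j\le N$,
$$
\|\mathcal R\|_j\le C\lambda^{K+j}\{\lambda^{R\gamma-2KM}+\lambda^{-\gamma(M'-R)}\}\|u\|_0\le C\lambda^{j-\zeta-1}\|u\|_0 .
$$
Together with Lemma A1, this gives
$$
\|u'\|_0\le C\lambda^{D-N}\|u\|_N+C\lambda^{-\zeta-1}\|u\|_0,\qquad\|u'\|_N\le\|u\|_N+C\lambda^{K+N}\|u\|_0 .
$$

*Step* 4: *iteration.* Suppose that, for some $C_0$,
$$
\|u\|_0\le C_0\lambda^{-\zeta},\qquad\|u\|_N\le C_0\lambda^{N/2}. \tag{A10}
$$
Then $\|u'\|_0\le CC_0\lambda^{-2\zeta-1}$ and $\|u'\|_N\le C_0(\lambda^{N/2}+C\lambda^{N+K-\zeta})$. Since $\zeta>K$, the function $u'$ satisfies (A10) with $\lambda^2$ in place of $\lambda$, once $\lambda$ exceeds a constant that does not depend on $u$.

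Start from a large $\lambda_0$ and $C_0=\lambda_0^\zeta\|u\|_N$. Apply Step 3 to the successive remainders, with $\lambda_{j+1}=\lambda_j^2$. Cubes from different stages are disjoint, so their contributions add exactly. By (A9) and (A10), the sums $h=\sum_jh^{(\lambda_j)}$ and $m_l=\sum_jm_l^{(\lambda_j)}$ converge in $C^s$, and $\|h\|_s\le C/\lambda_0\le\delta/4$. The remainders tend to zero uniformly, which proves (A5). $\square$

In both applications below we take $f=c_h\phi(1+h)$, which belongs to $\mathcal F(s,\delta)$.

### *Proof of Theorem 1*

Consider all choices
$$
\alpha(V,x)=A(V,x,y)-A(V,x,y'),\qquad b(w)=\sin(t^{\rm T}w)\quad(t\in T),\qquad z\in\mathbb R^k .
$$
Their elementary functions take values in $E_V$. We claim that they span $E_V$ when $V\not\supset T$.

Choose $t\in T$ with $Qt\ne0$, and let a vector $\xi$ be orthogonal to all these values. Polynomials $\pi$ are dense in Gaussian $L^2$. By continuity, on every fibre $w+V^\perp$ we therefore have $\mu(\xi^{\rm T}\bar\alpha e)\mu(\bar be)=0$ for all polynomials $e$. This is a product of two linear forms in $e$. The second is nonzero, because $b$ is not constant on the fibre. Hence the first is zero, and $\xi^{\rm T}\alpha$ is constant on the fibre. As $z$, $y$ and $y'$ are arbitrary, $\xi\perp E_V$, which proves the claim.

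At each point of $\mathcal K$, choose elementary functions that form a basis of $E_V$. They stay linearly independent nearby, and so have a smooth left inverse there. By Condition 3 they span $E_V$ at nearby points of $\mathcal K$. Compactness and a partition of unity give $\sigma_1,\ldots,\sigma_L$ and a smooth matrix $\Lambda(V)$ such that
$$
\xi=\{\Lambda(V)\xi\}\cdot\sigma(V)\qquad(\xi\in E_V,\ V\in\mathcal K).
$$
Since $\Theta_l\in E_V$, (A4) holds with $\vartheta_l=\Lambda\Theta_l$. Take $h$ from Lemma A3.

Let $(y_l,y_l')$ be the response values that define $\alpha_l$ for $l\ge1$. Choose also $y_0\ne y_0'$, and let $\mathcal Y$ be the set of all these values. For small $c'>0$, define
$$
{\rm pr}(Y=y\mid X=x)=|\mathcal Y|^{-1}+c'\sum_{l=0}^LM_l(x)\{1(y=y_l)-1(y=y_l')\}.
$$
Here $M_l=m_l(z)b_l(w)/\phi(z)$ for $l\ge1$, and $M_0=\sum_i\chi_i(z)\sin(t_i^{\rm T}w)$. The $t_i$ form a basis of $T$. The $\chi_i$ are nonzero smooth functions with disjoint compact supports, lying outside the region used in Lemma A3.

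The conditional probabilities depend only on $(z,P_Tw)$. On the supports of the $\chi_i$, their gradients span $S_*$. Hence the central space is $S_*$, whatever the $m_l$ are.

We have $\Psi=c'\sum_lE\,{\rm cov}(\alpha_l,M_l\mid Z,PW)$. The term $l=0$ equals $c'c_h\psi_0$, where $\psi_0(V)\in E_V$. The function $\psi_0$ is smooth, because $h=0$ on the supports of the $\chi_i$. Apply Lemma A3 with $u=\Lambda(\psi-\psi_0)$. By (A2), $\Psi=c'c_h\psi$ on $\mathcal K$. All the $M_l$ have finite $C^s$ norm, so a small $c'$ keeps the probabilities bounded away from zero. $\square$

### *Proof of Theorem 2*

Let $X_i=(Z,W_i)$, with $Z$ standard normal and independent of $(G_0,G_1,G_2)$. Put $h=f/\phi-1$. By (A1),
$$
\Psi(V)=\tfrac12E[\{a(X_1)-a(X_2)\}\{m(X_1)-m(X_2)\}R_{h(Z,\cdot)}]. \tag{A11}
$$
For an orthonormal basis $t_i$ of $T$,
$$
m(X_1)-m(X_2)=\sum_it_i^{\rm T}Q(G_1-G_2)\int_0^1\partial_{t_i}m\{X_2+x(X_1-X_2)\}\,{\rm d}x .
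$$
The expression $\{a(z,w+Qw')-a(z,w)\}t_i^{\rm T}Qw'$ is a polynomial of bounded degree in $(z,w,w')$. By Lagrange interpolation, it is a combination of its values at finitely many fixed nodes, with polynomial weights. Substitute $(z,w,w')=(Z,W_2,G_1-G_2)$ and use (A11). This gives (3), with coefficients that can be differentiated $s-1$ times under the expectation. Part (i) follows.

For (ii), we verify (A4) with $\mathcal K=\mathcal G$, $\alpha=a$ and $b(w)=t_i^{\rm T}w$. By interpolation in $z$, it suffices to represent $\Theta$ at finitely many points $z$, which serve as the $z_l$.

Fix such a point. Let $H_\kappa$ be the orthonormal Hermite polynomials on $\mathbb R^q$. There is a finite expansion
$$
\alpha(Pw+Qw')=\sum_\kappa\alpha_\kappa(Pw)H_\kappa(w'),
$$
and likewise for $b$. For $\kappa\ne0$, conditioning shows that $\alpha_\kappa(PG)=\mu(\bar\alpha e_\kappa)$ and $b_\kappa(PG)=\mu(\bar be_\kappa)$, where $e_\kappa(w)=EH_\kappa(Qw+PG_1)$. Hence
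$$
\Theta=\tfrac12\sum_{\kappa,\kappa'\ne0}(\alpha_\kappa b_{\kappa'}+\alpha_{\kappa'}b_\kappa)(PG_0)\{H_\kappa(G_1)-H_\kappa(G_2)\}\{H_{\kappa'}(G_1)-H_{\kappa'}(G_2)\}.
$$
Expand the first factor in the $H_{\kappa''}(G_0)$. Its coefficients are
$$
E[\pi_{\kappa''}(PG)\{\mu(\bar\alpha e_\kappa)\mu(\bar be_{\kappa'})+\mu(\bar\alpha e_{\kappa'})\mu(\bar be_\kappa)\}],\qquad\pi_{\kappa''}(w)=EH_{\kappa''}(w+QG_1).
$$
The polynomials $e_\kappa$ and $\pi_{\kappa''}$ have bounded degrees, and their coefficients are polynomials in $Q$. Expand them in monomials and polarize the symmetric bilinear form in braces. Each displayed coefficient becomes a smooth combination of a fixed finite list of elementary functions. This proves (A4).

The factor multiplying $c_l$ in (3) is the value of $\Theta$ for $b=t_l^{\rm T}w$ at $G_0=G_2=w_l$ and $G_1=w_l+w_l'$. Thus every admissible function of order $N$ has the form $u\cdot\sigma$ with $u\in C^N$.

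Take $h$ from Lemma A3, and put $M_0=\sum_i\chi_i(z)t_i^{\rm T}w$, with $\chi_i$ as in the preceding proof. The contribution $\psi_0$ of $M_0$ is a multiple of its contribution under normal covariates. By (i), it is therefore admissible of every order. Apply Lemma A3 to $(\psi-\psi_0)/c_h$, and take
$$
m=M_0+\sum_lm_l(z)b_l(w)/\phi(z).
$$
Then $\Psi=\psi$ by (A2), and the gradients of $m$ span $S_*$. $\square$

### *Proof of Corollary 1*

The function $\dim E_V$ is lower semicontinuous, and hence Borel. Apply Lusin's theorem to the average of the laws of $V_1,\ldots,V_J$. It gives a set $\mathcal K$ that satisfies Conditions 2 and 3 and has probability more than $1-\varepsilon/J$. Add the isolated point $\{0\}$ to $\mathcal K$, and use Theorem 1 with $\psi=0$. A union bound completes the proof. $\square$

### *Proof of Corollary 2*

Identify $q\times q$ matrices with lower right blocks of $p\times p$ matrices. In a term of (3), take $z=0$ and subtract the term with $w=0$ from the term with $w=t$. The result is $(tw'^{\rm T}Q+Qw't^{\rm T})t^{\rm T}Qw'$. Sum this over orthonormal bases of $w'\in\mathbb R^q$ and $t\in T$. It follows that
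$$
\Delta(V)=P_TQ+QP_T
$$
is admissible of every order. Also $\|\Delta(V)\|\ge\|QP_T\|$.

Choose a smooth $c\ge0$ with zero set $\mathcal Z$. Theorem 2 gives a regression function $m_1$ with $\Psi=c\Delta$. Take $m=m_1+M\|z\|^2$, with $M$ to be chosen. The added term does not change $\Psi$ on enlargements. We show that it removes all other roots.

Let $P_0$ and $P_*$ project onto $S_0$ and $S_*$. If $\dim S\ge k$, some enlargement $S'$ of the same dimension satisfies $\|P_S-P_{S'}\|\le C\|Q_SP_0\|$. If $\dim S<k$, then $\|Q_SP_0\|\ge1$. Thus a $C^1$ function that vanishes on all enlargements is bounded by $C\|Q_SP_0\|$ times its $C^1$ norm.

For normal $X$, the regression $\|z\|^2$ contributes $2(P_0-P_SP_0P_S)$ to $\Psi_H(S)$. By (A1), applied in $\mathbb R^p$, passing from $\phi$ to $f$ changes this by a function of $C^1$ norm at most $C\delta$. The change vanishes on enlargements. The contribution of $m_1$, multiplied on the right by $P_0$, is also $C^1$ and vanishes on enlargements. Since $Q_S(P_0-P_SP_0P_S)P_0=Q_SP_0$, we obtain
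$$
\|\Psi_H(S)P_0\|\ge\{M(2-C\delta)-C'\}\|Q_SP_0\|\ge\|Q_SP_0\|. \tag{A12}
$$
Here $C$ depends only on $p$. We reduce $\delta$ at the outset so that $C\delta\le1$, and we choose $M$ last. This proves (i).

Suppose that $c$ is bounded away from zero at the enlargements $S'$ under consideration. Then the Lipschitz property and (A12) give
$$
\|Q_SP_*\|\le C\|\Psi_H(S')\|+C\|Q_SP_0\|\le C\|\Psi_H(S)\|. \tag{A13}
$$
Applied near $S_*$, this proves (ii).

For (iii), we have $\|\hat\Psi_H(\hat S_k)\|\le\|\hat\Psi_H(S_0)\|=O_p(n^{-1/2})$. By (5) and (A12), $\hat S_k$ is within $O_p(n^{-1/2})$ of $S_0$. Each $\hat S_{k,i}$ is then within $O_p(n^{-1/2})$ of a root. Hence ${\rm VIC}(k)=k\pi_n+O_p(1)$, whereas ${\rm VIC}(j)\ge(k+1)\pi_n$ for $j>k$. $\square$

### *Proof of Corollary 3*

Take $k=1$, and let $S_*$ be spanned by the first two coordinate vectors. Parameterize nearby planes by their bases $(1,0,\xi^{\rm T})^{\rm T}$ and $(0,1,\eta^{\rm T})^{\rm T}$, where $\xi,\eta\in\mathbb R^2$. The enlargements are those with $\xi=0$.

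Choose $\rho_n\downarrow0$ with $n\rho_n^2/(1+\pi_n)\to\infty$. Use the preceding construction with $\mathcal Z=\{T\}$ and with $c$ so flat at $T$ that
$$
\sup_{\|\eta\|\le\rho_n}c(\eta)=o(n^{-1/2}).
$$
Such a $c$ is obtained by summing bumps on shrinking annuli with sufficiently small positive weights. Then $S_*$ is the only root of dimension at most 2. By (5) and (A12), the coordinates of $\hat S_2$ satisfy $\hat\eta=o_p(1)$ and $\hat\xi=O_p(n^{-1/2})$.

The oracle estimating function vanishes at $\mathbb R^4$, so ${\rm VIC}(3)=3\pi_n$. On the event $\hat d=2$, both enlargements therefore satisfy $\|\Psi_H(\hat S_{2,i})\|=o_p(\rho_n)$. Inequality (A13) applies in dimension 3. The two enlargements are hyperplanes whose normals have linearly independent limits, so their intersection $\hat S_2$ is within $o_p(\rho_n)$ of $S_*$. It thus suffices to prove that ${\rm pr}(\|\hat\eta\|\le\rho_n)\to0$.

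As $(\xi,\eta)\to0$,
$$
\Psi_H(\xi,\eta)=c(\eta)\Delta(\eta)+\mathcal J\xi+o(\|\xi\|)
$$
for a linear map $\mathcal J$. Let $\Delta'\ne0$ be the derivative of $\Delta$ at zero in a fixed direction $\eta_0$. We have $\Delta'P_0=0$, whereas $(\mathcal J\xi)P_0\ne0$ for $\xi\ne0$ by (A12). Hence $L_1={\rm range}(\mathcal J)$ is a proper subspace of $L_2=L_1+\mathbb R\Delta'$.

Put $\Xi_n=n^{1/2}\hat\Psi_H(S_*)$. By the Donsker property, $n^{1/2}(\hat\Psi_H-\Psi_H)=\Xi_n+o_p(1)$ uniformly on shrinking neighbourhoods of $S_*$. On the event $\|\hat\eta\|\le\rho_n$, this gives
$$
n^{1/2}\|\hat\Psi_H(\hat S_2)\|\ge{\rm dist}(\Xi_n,L_1)-o_p(1).
$$
On the other hand, $t\mapsto tc(t\eta_0)$ maps every neighbourhood of zero onto a neighbourhood of zero. Choosing $\xi$ and $\eta=t\eta_0$ to cancel the projection of $\Xi_n$ on $L_2$ shows that
$$
n^{1/2}\|\hat\Psi_H(\hat S_2)\|\le{\rm dist}(\Xi_n,L_2)+o_p(1).
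$$

Differentiating $P_S\Psi_H(S)P_S=0$ at $S_*$ shows that $L_2$ lies in the space of symmetric matrices $H$ with $P_*HP_*=0$. The limit of $\Xi_n$ is normal, with the covariance of $\epsilon\{XX^{\rm T}-E(XX^{\rm T}\mid P_*X)\}$. This covariance is nonsingular on that space, because $f>0$. The limit is therefore almost surely strictly closer to $L_2$ than to $L_1$, and so ${\rm pr}(\|\hat\eta\|\le\rho_n)\to0$. $\square$

### *Proof of Theorem 3*

For (i), put $\rho=f/\phi$. By mollifying $\rho$ and $m$, we may assume that they are smooth, provided that our bounds use only their $C^s$ norms and $\rho\ge1/2$. For a unit vector $v$ spanning $V$, write $[u](z,t,v)=Eu(z,tv+QG)$. Then
$$
\Psi(V)=\int am\rho\phi-\iint\frac{[a\rho][m\rho]}{[\rho]}\,\phi(t)\phi(z)\,{\rm d}t\,{\rm d}z .
$$
Differentiate $E\{u(z,G)\chi(v^{\rm T}G)\}$, for a test function $\chi$, along a curve with velocity $\dot v$. Integration by parts in $t$ shows that the derivative of $[u]$ is $(t-\partial_t)\sum_i\dot v_i[w_iu]$.

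A derivative of $\Psi$ of order between 1 and $2s$ is therefore a finite sum, with smooth coefficients in $v$, of Gaussian integrals of terms
$$
\pi_0(t)\,[\rho]^{-j}\prod_l\partial_t^{j_l}[\pi_lu_l],\qquad\sum_lj_l\le2s .
$$
Here the $\pi_l$ are polynomials and $u_l\in\{\rho,m\rho\}$. At most one $j_l$ exceeds $s$. Integrating by parts $j_l-s$ times leaves at most $s$ derivatives on every factor. Hence $\|\Psi\|_{2s}\le C$ on the manifold of lines.

Cover this manifold by finitely many coordinate cubes, and divide them into cells of side comparable to $J^{-1/(q-1)}$. In each cell take a product grid with $2s$ points per axis. Interpolation on this grid reproduces the Taylor polynomial of degree $2s-1$ and has bounded norm. This proves (i) for large $J$. For bounded $J$ it follows from $\Psi^*\le C$.

For (ii), a volume comparison on the sphere gives a unit vector $u$ with $\|Q_{V_i}u\|\ge cJ^{-1/(q-1)}$ for all $i$. As in the lower bounds of Robins et al. (2009), we put the same oscillation in the design and the regression. Take
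$$
h(w)=\varepsilon\cos(\lambda u^{\rm T}w),\qquad f=c_h\phi(1+h),\qquad m=h/(1+h),\qquad\varepsilon=c_0\lambda^{-s}.
$$
This model belongs to the class when $c_0$ is small.

The blocks of $\Psi$ that involve $Z$ vanish. With $\alpha(w)=ww^{\rm T}$, the remaining block is $c_hE[\mu(\bar\alpha h)/\{1+\mu(h)\}]$. Put $\eta=\lambda Qu$, $\varepsilon_\eta=\varepsilon\exp(-\|\eta\|^2/2)$ and $\vartheta=\lambda u^{\rm T}PG$. Direct calculation gives
$$
\mu(h)=\varepsilon_\eta\cos\vartheta,\qquad\mu(\bar\alpha h)=-\varepsilon_\eta\{(PG\eta^{\rm T}+\eta G^{\rm T}P)\sin\vartheta+\eta\eta^{\rm T}\cos\vartheta\}.
$$
Thus $\|\Psi(V)\|\le C\exp(-\|\eta\|^2/4)$. Choose $\lambda=C_1J^{1/(q-1)}\{\log(1/\tau)\}^{1/2}$ with $C_1$ large. Then $\|\Psi\|\le\tau$ at $\{0\}$ and at every $V_i$.

Finally, take a line with $\|\eta\|=1$. For this line $\vartheta$ is normal with mean zero and variance $\lambda^2-1$, so $E\cos^2\vartheta\ge1/2$. Therefore
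$$
c_h^{-1}\eta^{\rm T}\Psi(V)\eta=-\varepsilon_\eta E\cos\vartheta+\varepsilon_\eta^2E\frac{\cos^2\vartheta}{1+\varepsilon_\eta\cos\vartheta}\ge\frac{\varepsilon^2}{3{\rm e}}-\varepsilon\exp(-\lambda^2/2).
$$
For large $C_1$ this is at least $c\lambda^{-2s}$, which proves (ii). $\square$
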